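# The exact maximum bias of Cauchy principal component analysis, with applications to subspaces and high-dimensional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy principal component analysis (PCA) selects the projections of the data whose maximized Cauchy likelihood is smallest. Its robustness has so far been supported by an influence function, which describes an infinitesimal mass at one point. In this paper we allow a positive fraction $\epsilon$ of arbitrary outliers. At every elliptical distribution with a finite logarithmic moment, the leading direction retains a fraction $(1-2\epsilon)^2$ of the largest eigenvalue, and its maximum angular bias $B$ satisfies exactly $\sin^2B=\min\{1,4\epsilon(1-\epsilon)\lambda_1/(\lambda_1-\lambda_2)\}$. Without any symmetry, the maximum bias at a nondegenerate optimum is of order $\sqrt\epsilon$, and we find the constant. We also give a sharp bound for simultaneous estimation of several components, show that it can withstand far more contamination than sequential estimation, and prove a dimension-free finite-sample guarantee.

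## 1 Introduction

A few gross errors are enough to determine the classical principal components of a data set. A user of a robust alternative therefore needs to know how far a given percentage of bad observations can move the components, wherever those observations lie. We answer this question for the Cauchy PCA of Fayomi, Pantazis, Tsagris and Wood (2022).

Those authors compute the influence function of the leading direction. They show that it stays bounded as an outlier recedes along a fixed ray, apart from certain rays orthogonal to that direction. This does not bound the bias at any positive contamination level, and it is not obvious that a useful bound exists. The Cauchy loss is unbounded, so a single outlier can change the criterion by an arbitrarily large amount. Moreover, location and scale are fitted afresh in every direction.

We deal with both difficulties by bounding the criterion from below by an average of logarithms of determinants. As the projection rotates, the outliers enter this bound only through a logarithmic potential of known total mass. The maximum principle then locates the optimal projection.

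Section 2 gives the definitions and the two inequalities behind this argument. Section 3 determines the maximum bias of the leading direction. It also compares the sequential and simultaneous estimation of several components, a question that Fayomi et al. leave open. Section 4 treats high-dimensional samples and Section 5 concludes. The longer proofs are in the Appendix.

### 1.1 Literature review on the bias of robust PCA

Cauchy PCA is a projection pursuit method in the sense of Li and Chen (1985). Croux and Ruiz-Gazen (2005) derived the influence functions of such methods at elliptical distributions, and found that those of the directions are unbounded. Sayde et al. (2026) proved that a logarithmic reconstruction loss identifies the principal subspaces of uncontaminated normal scale mixtures.

The closest classical work on positive contamination is Zamar (1992), who characterized the maximum bias of orthogonal regression M-estimates. Han, Kim and Jung (2025) studied the breakdown of Winsorized PCA in terms of principal angles. We know of no earlier maximum bias curve, breakdown point or finite-sample bound for Cauchy PCA.

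Another line of work designs estimators to attain good error rates. Contamination errors of order $\epsilon$ for scatter and covariance matrices were obtained by Chen, Gao and Ren (2018) and, in a dimension-free form for Gaussian data, by Minasyan and Zhivotovskiy (2023). Polynomial-time methods with error of order $\epsilon\log(1/\epsilon)$ include those of Jambulapati, Li and Tian (2020) for sub-Gaussian PCA and Novikov (2025) for elliptical scatter. These bounds have unspecified constants and require $\epsilon$ to be small. Our bound on the retained variance has a sharp constant and holds for all $\epsilon<1/2$, for a method that has no tuning parameter and is given neither $\epsilon$ nor the center. For the angle, on the other hand, our results show that Cauchy PCA does not attain the order $\epsilon$.

Our tools have classical sources. The determinant inequality is a version of the Cauchy–Binet duality used by Barthe (1998), combined with the lifting of Kent and Tyler (1991). The measure in it is a projection determinantal process (Hough et al., 2006). The potential-theoretic step adapts the method by which Mhaskar and Saff (1985) located the maximum of a weighted polynomial.

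## 2 Preliminaries on Cauchy PCA

Throughout, $1\le k<p$, and all distributions satisfy $E\log(1+\|X\|)<\infty$, so that the Cauchy likelihood is finite. For $y\in\mathbb R^k$ and $\theta=(\mu,S)$, the negative Cauchy log-density is, up to a constant,
$$\ell(y;\theta)=\tfrac12\log\det S+\tfrac{k+1}{2}\log\{1+(y-\mu)^TS^{-1}(y-\mu)\}.$$
Put $\mathcal H(Y)=\inf_\theta E\ell(Y;\theta)$. For $X\sim G$ and a $p\times k$ matrix $U$ of rank $k$, define
$$H_G(U)=\mathcal H(U^TX)-\tfrac12\log\det(U^TU).$$
Since $\mathcal H(MY+c)=\mathcal H(Y)+\log|\det M|$, this criterion is translation invariant and depends only on the column space of $U$, which we also call $U$. It is an infimum of continuous functions, hence upper semicontinuous, so it attains its maximum.

A maximizer is a *Cauchy principal subspace*. For $k=1$, a unit vector spanning it is a *leading Cauchy direction*. This is the minimax definition of Fayomi et al. with the sign reversed. All our upper bounds apply to every global maximizer.

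We use the following existence theorem (Dümbgen, Pauly and Schweizer, 2015, Section 7.1).

> If $P(Y\in N)<(\dim N+1)/(k+1)$ for every proper affine subspace $N$ of $\mathbb R^k$, then $E\ell(Y;\cdot)$ has exactly one minimizer.

### 2.1 From the influence function to the maximum bias

Let $F$ give no mass to affine hyperplanes, and consider
$$G=(1-\epsilon)F+\epsilon Q,\qquad \eta=(k+1)\epsilon<1,\tag{1}$$
with $Q$ arbitrary. The existence theorem applies to every $k$-dimensional projection of $G$.

Suppose $F$ has a unique Cauchy principal subspace. The *maximum bias* $B_k(\epsilon)$ is the supremum, over $Q$ and over the maximizers of $H_G$, of the largest principal angle with that subspace. The *breakdown point* is $\epsilon_k^*=\inf\{\epsilon:B_k(\epsilon)=\pi/2\}$.

The influence function does not control $B_1$. At an outlier $z$, the formula of Fayomi et al. involves the vector
$$\frac{(z^T\hat u-\mu)\,z}{\sigma^2+(z^T\hat u-\mu)^2}.$$
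This is bounded on each ray not orthogonal to $\hat u$, but it is unbounded on the hyperplane $z^T\hat u=\mu+\sigma$.

We call $F$ *elliptical* if it is a translate of the law of $\Sigma^{1/2}X_0$, where $\Sigma$ is positive definite and $X_0$ is spherically symmetric with no atom at zero. In proofs we take the center to be zero and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p$ and eigenvectors $e_1,\dots,e_p$. Write $Y_0$ for the first $k$ coordinates of $X_0$, and
$$\Gamma(U)=\det(U^T\Sigma U)/\det(U^TU)$$
for the generalized variance. Then $H_F=\frac12\log\Gamma+\mathcal H(Y_0)$. If $\lambda_k>\lambda_{k+1}$, the Cauchy principal subspace of $F$ is therefore spanned by $e_1,\dots,e_k$.

### 2.2 Two inequalities

For a random vector $Y:\Omega\to\mathbb R^k$ on $(\Omega,P)$, let $D(Y)$ be the function on $\Omega^{k+1}$ given by the determinant with rows $(1,Y(\omega_i)^T)$, $i=0,\dots,k$.

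**Lemma 2.1.** *Let $\theta$ be a stationary point of $E\ell(Y;\cdot)$. There is a probability measure $\Pi$ on $\Omega^{k+1}$, all of whose marginals equal $P$, with the following properties. First, $D(Y)\ne0$ $\Pi$-almost surely. Second, for every $Y':\Omega\to\mathbb R^k$, the function $\log^+|D(Y')/D(Y)|$ is $\Pi$-integrable and*
$$\mathcal H(Y')\ge E\ell(Y;\theta)+E_\Pi\log|D(Y')/D(Y)|.$$
*In particular, taking $Y'=Y$, every stationary point is a global minimizer.*

*Proof.* Put $d=k+1$, $r=S^{-1/2}(Y-\mu)$, $w=d/(1+\|r\|^2)$ and $\xi=\sqrt w\,(1,r^T)^T$. Stationarity means $Ewr=0$ and $Ewrr^T=I_k$. Since $\|\xi\|^2=d$, it follows that $E\xi\xi^T=I_d$. Let
$$\Xi=\det[\xi(\omega_0),\dots,\xi(\omega_k)]=d^{d/2}D(Y)\exp\Big\{-\frac1d\sum_{i=0}^k\ell(Y(\omega_i);\theta)\Big\}.\tag{2}$$
Expanding the determinant under $P^{\otimes d}$ gives
$$E\Xi^2=d!\det E\xi\xi^T,\qquad E(\Xi^2\mid\omega_i)=(d-1)!\,\|\xi(\omega_i)\|^2=d!.$$
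Hence the measure $\Pi$ with density $\Xi^2/d!$ has marginals $P$.

Construct $\xi'$ and $\Xi'$ in the same way from $Y'$ and an arbitrary $\theta'$. The matrix $E\xi'\xi'^T$ has trace $d$, so
$$E_\Pi(\Xi'/\Xi)^2\le\det E\xi'\xi'^T\le1.$$
Thus $\log^+|\Xi'/\Xi|$ is integrable, and $E_\Pi\log|\Xi'/\Xi|\le0$ by Jensen's inequality. Substitute (2), use the marginals of $\Pi$, and take the infimum over $\theta'$. ∎

For the second inequality, fix $b\ge0$ and $0\le\eta<1$, and set
$$v(\phi)=\frac1{1+b^2\sin^2\phi},\qquad \mathcal E=\{\phi\in\mathbb R:v(\phi)\ge(1-\eta)^2\}.$$
Consider functions $T(\phi)=\alpha+\beta\cos\phi+\gamma\sin\phi$ with complex coefficients. A finite measure $m$ on these functions is *admissible* if $\log^+(|\alpha|+|\beta|+|\gamma|)$ is $m$-integrable.

**Lemma 2.2.** *(a) Let $m$ be admissible with mass at most $\eta$, and let $f=\frac12\log v+\int\log|T|\,dm$. Then $\sup_{\mathbb R}f=\sup_{\mathcal E}f$. If $\delta\ge0$, $\phi_0$ is real, and $f(\phi_0)$ is finite and at least $\sup_{\mathcal E}f-\delta$, then*
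$$v(\phi_0)\ge(1-\eta)^2-4\delta-\sqrt{8\eta\delta}.$$

*(b) If $\eta>0$ and $\mathcal E\ne\mathbb R$, there is a random unit vector $(Z_1,Z_2)$ such that*
$$\tfrac12\log v(\phi)+\eta E\log|Z_1\cos\phi+Z_2\sin\phi|$$
*is finite and constant on $\mathcal E$.*

The proof is in Appendix A1. We record one consequence. Let $0<s<1$ and let $m$ be an admissible probability measure. Applying (a) to $\eta m$, with $b=1$ and $(1-\eta)^{-2}=1+s^2$, gives
$$\sup_{\phi\in\mathbb R}\int\log|T(\phi)|\,dm\le\sup_{|\sin\phi|\le s}\int\log|T(\phi)|\,dm+C_s,\tag{3}$$
where $C_s$ depends only on $s$.

## 3 Maximum bias of Cauchy PCA

A *pencil* is the family of $k$-dimensional subspaces that contain a given $(k-1)$-dimensional subspace and lie in a given $(k+1)$-dimensional one containing it. For $k=1$ it consists of the lines in a plane. The next lemma supplies all our upper bounds at elliptical distributions.

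**Lemma 3.1.** *Let $F$ be elliptical, let $G$ be as in (1), and let $\delta\ge0$. On a pencil $\mathcal P$, put $v(U)=\Gamma(U)/\max_{\mathcal P}\Gamma$. Suppose that $\hat U\in\mathcal P$ satisfies $H_G(\hat U)\ge H_G(U)-\delta$ for all $U\in\mathcal P$ with $v(U)\ge(1-\eta)^2$. Then*
$$v(\hat U)\ge(1-\eta)^2-4\delta-\sqrt{8\eta\delta}.$$

*Proof.* Write the pencil as
$$U(\phi)=[a_1,\dots,a_{k-1},\,a_k\cos\phi+a_{k+1}\sin\phi],$$
where the $a_i$ are orthonormal for the inner product defined by $\Sigma$. The determinant of $U(\phi)^TU(\phi)$ is a positive definite quadratic form in $(\cos\phi,\sin\phi)$. After shifting $\phi$, we therefore have $v(U(\phi))=1/(1+b^2\sin^2\phi)$ for some $b\ge0$. Let $\hat U=U(\phi_0)$.

Under $F$, the law of $U(\phi)^TX$ is that of $Y_0$ for every $\phi$. So all the contaminated projections can be realized on one probability space. Take $Y_0$, $Z\sim Q$ and an event $O$ of probability $\epsilon$, all independent, and set
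$$Y(\phi)=U(\phi)^TZ\ \text{ on }O,\qquad Y(\phi)=Y_0\ \text{ off }O.$$
Apply Lemma 2.1 to $Y(\phi_0)$ at its optimal $\theta$, and put $T(\phi)=D(Y(\phi))/D(Y(\phi_0))$.

Only the last column of the determinant depends on $\phi$, so $T(\phi)=\alpha+\beta\cos\phi+\gamma\sin\phi$. Furthermore, $T\equiv1$ unless some $\omega_i$ belongs to $O$. By the marginal property of $\Pi$, this event has probability at most $(k+1)\epsilon=\eta$.

Let $m$ be the law of $T$ under $\Pi$ restricted to this event. It is admissible, because $\log^+|T(\phi)|$ is integrable for each $\phi$ and three values determine the coefficients linearly. With $f$ as in Lemma 2.2, the value $f(\phi_0)$ is finite, and Lemma 2.1 reads
$$H_G(U(\phi))-H_G(U(\phi_0))\ge f(\phi)-f(\phi_0).$$
Hence $f(\phi_0)\ge\sup_{\mathcal E}f-\delta$, and Lemma 2.2(a) applies. ∎

### 3.1 Bias of the leading Cauchy direction

**Proposition 3.1.** *Let $F$ be elliptical and $0<\epsilon<1/2$. For every $Q$, every leading Cauchy direction $\hat u$ of $(1-\epsilon)F+\epsilon Q$ satisfies*
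$$\hat u^T\Sigma\hat u\ge(1-2\epsilon)^2\lambda_1.\tag{4}$$
*If $\lambda_1>\lambda_2$, then*
$$\sin^2B_1(\epsilon)=\min\Big\{1,\frac{4\epsilon(1-\epsilon)\lambda_1}{\lambda_1-\lambda_2}\Big\},\qquad \epsilon_1^*=\frac12\Big(1-\sqrt{\lambda_2/\lambda_1}\Big).\tag{5}$$

*Proof.* Lemma 3.1 with $\delta=0$, applied in a plane containing $\hat u$ and $e_1$, gives (4). If $\vartheta$ is the angle between these vectors, then $\hat u^T\Sigma\hat u\le\lambda_1-(\lambda_1-\lambda_2)\sin^2\vartheta$. This gives the upper bound on $B_1$. The matching contaminations are constructed in Appendix A2. The breakdown point follows by solving $(1-2\epsilon)^2=\lambda_2/\lambda_1$. ∎

Neither the dimension nor the radial distribution appears in (5). In particular, the curve is the same for Gaussian and for multivariate Cauchy data. Table 1 gives some values.

*Table 1. Maximum bias, to the nearest degree, and breakdown point, computed from (5).*

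| $\lambda_2/\lambda_1$ | $\epsilon=0.01$ | $\epsilon=0.02$ | $\epsilon=0.05$ | $\epsilon=0.10$ | $\epsilon_1^*$ |
|---|---|---|---|---|---|
| 0.25 | 13° | 19° | 30° | 44° | 0.250 |
| 0.50 | 16° | 23° | 38° | 58° | 0.146 |
| 0.80 | 26° | 39° | 77° | 90° | 0.053 |

The behavior for small $\epsilon$ does not require symmetry.

**Proposition 3.2.** *Let $F$ give no mass to affine hyperplanes. Suppose that, on the unit sphere, $H_F$ is maximized only at $\pm u_0$, and that*
$$H_F(u)=H_F(u_0)-\tfrac12u^TAu+o(\|u-u_0\|^2)\qquad(u\to u_0).$$
*Here $A$ is symmetric, $Au_0=0$, and the smallest eigenvalue $a$ of $A$ on $u_0^\perp$ is positive. Then, as $\epsilon\to0$, the leading Cauchy directions of $(1-\epsilon)F+\epsilon Q$ satisfy*
$$\hat u^TA\hat u\le(4+o(1))\,\epsilon$$
*uniformly in $Q$. Moreover,*
$$B_1(\epsilon)=(2+o(1))\sqrt{\epsilon/a}.$$

The proof is in Appendix A3.

**Remark 3.1.** When $H_F$ is twice differentiable, $-A$ is its Hessian on the sphere, whose invertibility is also needed to compute the influence function. Proposition 3.2 places no restriction on the outliers, so it covers the orthogonal case excluded from Corollary 3.1 of Fayomi et al. It also shows that $B_1(\epsilon)/\epsilon\to\infty$. No bias bound of order $\epsilon$ can therefore hold uniformly over the outliers.

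### 3.2 Bias of several Cauchy components

In the *sequential* approach, $\hat u_j$ maximizes $H_G$ among unit vectors orthogonal to $\hat u_1,\dots,\hat u_{j-1}$. The *simultaneous* approach takes a $k$-dimensional Cauchy principal subspace.

Deflation preserves guarantees on retained variance, as observed in general by Jambulapati et al. (2024). Here this takes the following form.

**Corollary 3.1.** *For elliptical $F$, any $Q$ and $\epsilon<1/2$, the sequential directions satisfy $\hat u_j^T\Sigma\hat u_j\ge(1-2\epsilon)^2\lambda_j$ for every $j$.*

*Proof.* By the Courant–Fischer theorem, some unit vector $e$ orthogonal to $\hat u_1,\dots,\hat u_{j-1}$ has $e^T\Sigma e\ge\lambda_j$. If $e\neq\pm\hat u_j$, apply Lemma 3.1 in the plane spanned by $e$ and $\hat u_j$. ∎

The simultaneous approach controls the angle using only the gap after $\lambda_k$.

**Proposition 3.3.** *Let $F$ be elliptical, $k\ge2$, $\rho=\lambda_{k+1}/\lambda_k<1$ and $0<\eta=(k+1)\epsilon<1$. Then*
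$$\min\Big\{1,\frac{\eta}{1-\rho}\Big\}\le\sin^2B_k(\epsilon)\le\min\Big\{1,\frac{\eta(2-\eta)}{1-\rho}\Big\}.\tag{6}$$
*In particular,*
$$\frac{1-\sqrt\rho}{k+1}\le\epsilon_k^*\le\frac{1-\rho}{k+1}.$$
*The upper bound in (6) is the best possible in terms of $k$, $\epsilon$ and $\rho$. It is the limit of $\sin^2B_k(\epsilon)$ as $\lambda_{k-1}\to\infty$, with $\lambda_k,\dots,\lambda_p$ and the law of $X_0$ fixed.*

The proof is in Appendix A4. The sequential approach has no such guarantee.

**Proposition 3.4.** *Let $F$ be elliptical with $\lambda_1>\lambda_2>\lambda_3$, and let*
$$\frac{\lambda_2-\lambda_3}{2(\lambda_1+\lambda_2)}\le\epsilon<\frac12.$$
*Outliers at two points can bring the largest principal angle between the sequential plane $\operatorname{span}(\hat u_1,\hat u_2)$ and $\operatorname{span}(e_1,e_2)$ arbitrarily close to $\pi/2$.*

The proof is in Appendix A5. Since $(1-\sqrt\rho)/3>(1-\rho)/6$, the simultaneous plane has the strictly larger breakdown point whenever $\lambda_1\ge2\lambda_2$. The ratio of the two breakdown points tends to infinity with $\lambda_1/\lambda_2$. For leading eigenvalues $(100,4,1)$, the sequential plane breaks down under 1.5% contamination, while the simultaneous plane requires more than 16%.

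## 4 High-dimensional samples

Cauchy PCA was proposed mainly for data with $p>n$. The tolerance $\delta$ in Lemma 3.1 lets us treat this case without losing the constant in (4).

**Proposition 4.1.** *Let $F$ be elliptical with covariance matrix $\Sigma$, and suppose that its standardized one-dimensional marginal has a density bounded by $M$. Let $x_1,\dots,x_n$ be independent observations from $F$. Add arbitrary points, which may depend on the sample, forming a fraction $\epsilon\le\epsilon_0<1/2$ of the combined data. Then the sequential Cauchy directions of the combined data satisfy*
$$\frac{\hat u_j^T\Sigma\hat u_j}{\lambda_j}\ge(1-2\epsilon)^2-\Delta_j-\sqrt{\epsilon\Delta_j},\qquad E\Delta_j\le C\sqrt{\frac{\operatorname{tr}\Sigma}{n\lambda_j}}.$$
*The variables $\Delta_j\ge0$ do not depend on the added points, and $C$ depends only on $M$ and $\epsilon_0$.*

The proof is in Appendix A6. The bound (4) is thus recovered once $n$ is large compared with the effective rank $\operatorname{tr}\Sigma/\lambda_1$, however large $p$ may be. No eigenvalue gap is needed.

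## 5 Conclusion

Although its loss is unbounded, Cauchy PCA withstands a positive fraction of arbitrary outliers. We found the exact bias curve and breakdown point of the leading direction at elliptical distributions, and the exact first-order bias without symmetry. Sequential estimation retains variance equally well at every step, but only simultaneous estimation protects a subspace in terms of its own eigenvalue gap.

These results concern added outliers and global optimizers of the criterion. They do not assert that the fixed-point algorithm of Fayomi et al. finds such an optimizer.

## Appendix

### A1 Proof of Lemma 2.2

**Part (a).** Put $v_0=(1-\eta)^2$. We show that, for real $\phi\notin\mathcal E$,
$$f(\phi)\le\sup_{\mathcal E}f-\frac{\{v_0-v(\phi)\}^2}{4\{1-v(\phi)\}}.\tag{7}$$
This suffices. Indeed, if $g=v_0-v(\phi_0)>0$, then $1-v(\phi_0)\le2\eta+g$. So (7) gives $g^2\le4\delta g+8\eta\delta$, whence $g\le4\delta+\sqrt{8\eta\delta}$.

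For $\eta=0$, (7) follows from $\log v\le v-1$. Assume then that $\eta>0$ and $\mathcal E\ne\mathbb R$. In this case $\mathcal E=\{\phi\in\mathbb R:|\sin\phi|\le s\}$, where $0<s<1$ and $1+b^2s^2=1/v_0$. Set $q=\eta/(2-\eta)$, so that
$$\frac{1-q}{1+q}=1-\eta,\qquad b^2s^2=\frac{4q}{(1-q)^2}.$$
For complex $\phi$, write $\sin\phi=\frac s2(\zeta+\zeta^{-1})$ with $|\zeta|\le1$. Then
$$1+b^2\sin^2\phi=\frac{(1+q\zeta^2)(1+q\zeta^{-2})}{(1-q)^2}.\tag{8}$$
Since $s<1$, we have $\sin\phi\in[-s,s]$ only for $\phi\in\mathcal E$. Off $\mathcal E$, the function $\zeta$ is holomorphic and nonzero. On $\mathcal E$, its two possible values are conjugate and have modulus one.

Consider
$$\Phi(\phi)=\int\log|T(\phi)|\,dm+\eta\log|\zeta|-\log|1+q\zeta^2|+\log(1-q).$$
By Fatou's lemma, $\Phi$ is upper semicontinuous on $\mathbb C$. By Fubini's theorem, it is subharmonic off $\mathcal E$, or identically $-\infty$, in which case (7) is trivial. By (8), it equals $f$ on $\mathcal E$. It is also bounded above, because $m$ has mass at most $\eta$ and
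$$|T(\phi)|\le(|\alpha|+|\beta|+|\gamma|)e^{|\operatorname{Im}\phi|},\qquad |\zeta|\le Ce^{-|\operatorname{Im}\phi|}.$$
As a function of $e^{i\phi}$, it therefore extends subharmonically across $0$ and $\infty$. The maximum principle gives $\Phi\le\sup_{\mathcal E}f$.

For real $\phi\notin\mathcal E$, write $\zeta=\pm e^{-\tau}$ with $\tau>0$. By (8), $f(\phi)=\Phi(\phi)-\Psi(\tau)$, where
$$\Psi(t)=\tfrac12\log\frac{1+qe^{2t}}{1+qe^{-2t}}-\eta t.$$
Let $v_t=1/(1+b^2s^2\cosh^2t)$, which decreases from $v_0$ to $v_\tau=v(\phi)$. For $0\le t\le\tau$,
$$\Psi'(t)=1-\eta-\frac{1-q^2}{(1+qe^{2t})(1+qe^{-2t})}=\frac{v_0-v_t}{1-\eta}\ge v_0-v_t,$$
$$-v_t'=2v_t(1-v_t)\tanh t\le2(1-v_\tau).$$
Hence
$$\Psi(\tau)\ge\int_0^\tau\frac{(v_0-v_t)(-v_t')}{2(1-v_\tau)}\,dt=\frac{(v_0-v_\tau)^2}{4(1-v_\tau)},$$
which proves (7).

**Part (b).** Let $\omega$ have the following density on $[0,\pi]$:
$$\frac1{\pi\eta}\Big\{\eta+2\sum_{n\ge1}(-q)^n\cos2n\omega\Big\}=\frac1{\pi\eta}\Big\{\frac{1-q^2}{|1+qe^{2i\omega}|^2}-\frac{1-q}{1+q}\Big\}.$$
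The left side integrates to one and the right side is nonnegative. Put $Z_1=s\cos\omega$ and $Z_2=(1-Z_1^2)^{1/2}$.

The variable $Z_1$ is symmetric, and $Z_2^2\sin^2\phi-Z_1^2\cos^2\phi=\sin^2\phi-Z_1^2$. Therefore
$$E\log|Z_1\cos\phi+Z_2\sin\phi|=E\log|\sin\phi-Z_1|.$$
On $\mathcal E$, write $\sin\phi=s\cos\psi$ and use the $L^2$ expansion
$$\log|\cos\psi-\cos\omega|=-\log2-2\sum_{n\ge1}\frac{\cos n\psi\cos n\omega}{n}.$$
It gives
$$\eta E\log|\sin\phi-Z_1|=\eta\log\frac s2-\sum_{n\ge1}\frac{(-q)^n\cos2n\psi}{n}=\eta\log\frac s2+\log|1+qe^{2i\psi}|.$$
By (8), this is a constant minus $\frac12\log v(\phi)$. ∎

### A2 Completion of the proof of Proposition 3.1

**Remote outliers.** We first describe their effect for any $k$. Given a subspace $U$, let $V$ be an orthonormal basis of $\Sigma^{1/2}U$, so that $\Gamma(U)=1/\det(V^T\Sigma^{-1}V)$.

Let $Z$ be a random unit vector with the same law as $-Z$. Let $G_R$ be the mixture (1) in which $Q$ is the law of $R\Sigma^{1/2}Z$. Then
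$$H_{G_R}(U)=\tfrac12\log\Gamma(U)+h_R(V),\tag{9}$$
where $h_R(V)$ is the value of $\mathcal H$ at the mixture of $Y_0$ and $RV^TZ$ with weights $1-\epsilon$ and $\epsilon$. The function $h_R$ is finite, upper semicontinuous and independent of $\Sigma$.

Let $\mathcal C$ be a closed family of subspaces for each of which $V^TZ$ is supported on a line through zero. Define
$$J(U)=\tfrac12\log\Gamma(U)+\eta E\log\|V^TZ\|.$$
We claim that, for some constant $c$, the function $J_R=H_{G_R}-\eta\log R-c$ satisfies
$$J_R\ge J\ \text{ on }\mathcal C,\qquad\limsup_{R\to\infty}J_R(U_R)\le J(U)\ \text{ if }U_R\to U\text{ in }\mathcal C.\tag{10}$$
Consequently, every limit point of maximizers of $H_{G_R}$ over $\mathcal C$ maximizes $J$ over $\mathcal C$.

To prove (10), note that the fitted location is zero, by symmetry and uniqueness. Rotate $\mathbb R^k$ so that the supporting line is the first axis. Then
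$$2h_R(V)=\inf_S\Big[\log\det S+(k+1-\eta)E\log(1+Y_0^TS^{-1}Y_0)+\eta E\log\{1+R^2\|V^TZ\|^2(S^{-1})_{11}\}\Big].$$
Let $2c$ be the same infimum with the last term replaced by $\eta\log(S^{-1})_{11}$.

This infimum is finite. Indeed, if $t$ is the largest eigenvalue of $S^{-1}$, then
$$\log\det S+\eta\log(S^{-1})_{11}\ge-(k-\eta)\log t.$$
Also, since the marginals of $Y_0$ have no atom at zero, $E\log(1+Y_0^TS^{-1}Y_0)\ge\kappa\log^+t-C_\kappa$ for every $\kappa<1$. It remains to choose $\kappa$ with $\kappa(k+1-\eta)\ge k-\eta$.

Dropping the $1$ in the last logarithm of $2h_R(V)$ gives the first part of (10). For the second part, fix $S$, apply Fatou's lemma, and then take the infimum over $S$.

**The extremal contamination.** Now take $k=1$, $\rho=\lambda_2/\lambda_1$ and $b^2=1/\rho-1$, and let $\mathcal C$ contain all lines. Fix $0<\eta'<\min(\eta,1-\sqrt\rho)$.

Define $Z$ in the plane of $e_1,e_2$ as follows. With probability $\eta'/\eta$ it is the vector of Lemma 2.2(b) for $(b,\eta')$, and otherwise it is $e_2$. Multiply the result by an independent random sign.

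For a unit vector $V=(r\cos\phi,r\sin\phi,V_3,\dots,V_p)^T$ with $0\le r\le1$,
$$\lambda_1V^T\Sigma^{-1}V\ge r^2(1+b^2\sin^2\phi)+(1-r^2)(1+b^2)\ge1+b^2\sin^2\phi.$$
The second term of $J$ depends on $r$ through $\eta\log r$. So every maximizer of $J$ has $r=1$.

On the arcs where $r=1$ and $v(\phi)\ge(1-\eta')^2$, Lemma 2.2(b) shows that $J$ is a constant plus $(\eta-\eta')\log|\sin\phi|$. This is strictly increasing in $|\sin\phi|$, so every maximizer has $v(\phi)\le(1-\eta')^2$.

In this plane, $v(\phi)=\Gamma(U)/\lambda_1=1-(1-\rho)\sin^2\vartheta$, where $\vartheta$ is the angle between $U$ and $e_1$. By (10),
$$\sin^2B_1(\epsilon)\ge\frac{\eta'(2-\eta')}{1-\rho}.$$
Let $\eta'$ increase to $\min(2\epsilon,1-\sqrt\rho)$. ∎

### A3 Proof of Proposition 3.2

For $k=1$, write $S=\sigma^2$ and identify $\theta$ with $\mu+i\sigma$. Then $\ell(y;\theta)=2\log|y-\theta|-\log\sigma$. Put $L_G(u,\theta)=E_G\ell(u^TX;\theta)$, and denote its minimizer by $\theta_G(u)$.

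With $\chi(y,\theta)=(y-\theta)/(y-\bar\theta)$, we have
$$\sigma\,\partial_\mu\ell=\operatorname{Im}\chi,\qquad\sigma\,\partial_\sigma\ell=-\operatorname{Re}\chi,\qquad|\chi|=1.\tag{11}$$

**An expansion uniform in $Q$.** Take sequences $\epsilon_n\to0$ and $u_n\to u$, arbitrary $Q_n$, and the corresponding minimizers $\theta_n$. By (11), $E_F\chi(u_n^TX,\theta_n)\to0$.

If a subsequence of $\theta_n$ tended to a real number, then $\chi$ would tend to $1$ almost surely. If a subsequence tended to infinity, then $\chi-\theta_n/\bar\theta_n$ would tend to $0$. Both are impossible by bounded convergence. Every limit point is therefore stationary for $L_F(u,\cdot)$, and equals $\theta_F(u)$ by Lemma 2.1 and uniqueness.

It follows that $\theta_F$ and $H_F$ are continuous on the sphere, and that $\theta_G(u)\to\theta_F(u)$ uniformly in $u$ and $Q$.

By (11), $L_Q(u,\cdot)$ is Lipschitz on compact sets, uniformly in $u$ and $Q$. Also,
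$$\epsilon L_Q(u,\theta_G(u))\le H_G(u)-(1-\epsilon)H_F(u)\le\epsilon L_Q(u,\theta_F(u)).$$
Translate the data so that $\theta_F(u_0)=\theta_F(-u_0)=i\sigma_0=:\theta_0$. We obtain
$$H_G(u)=(1-\epsilon)H_F(u)+\epsilon L_Q(u,\theta_0)+\epsilon\,r_G(u).\tag{12}$$
The remainder $r_G(u)$ is uniformly bounded for small $\epsilon$. It tends to zero, uniformly in $Q$, as $\epsilon\to0$ and $u\to\pm u_0$.

**Upper bound.** Write $\hat u=u(\phi_0)$, where $u(\phi)=u_0\cos\phi+h\sin\phi$ and $h\perp u_0$ is a unit vector. For $Z\sim Q$, put $T(\phi)=u(\phi)^TZ-\theta_0$. Then
$$L_Q(u(\phi),\theta_0)=2E\log|T(\phi)|-\log\sigma_0.$$
For each fixed $s\in(0,1)$, (3), (12) and the optimality of $\hat u$ give
$$H_F(\hat u)\ge\min_{|\sin\phi|\le s}H_F(u(\phi))-O(\epsilon).$$
Let $\epsilon\to0$ and then $s\to0$. Since $\pm u_0$ are the only maximizers of $H_F$, we get $\sin\phi_0\to0$ uniformly in $Q$.

Now take $b^2=h^TAh\in[a,\|A\|]$ and $\eta=2\epsilon$, and let $m$ be $\eta$ times the law of $T$. As $\epsilon$ and $\sin\phi$ tend to zero, (12) becomes
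$$H_G(u(\phi))=\text{const}+f(\phi)+o(\epsilon+\sin^2\phi).$$
On $\mathcal E$ we have $\sin^2\phi=O(\epsilon)$. Lemma 2.2(a) therefore applies with $\delta=o(\epsilon+\sin^2\phi_0)$, and gives
$$1-v(\phi_0)\le4\epsilon+o(\epsilon+\sin^2\phi_0).$$
Hence $\hat u^TA\hat u=b^2\sin^2\phi_0\le(4+o(1))\epsilon$, and $B_1(\epsilon)\le(2+o(1))\sqrt{\epsilon/a}$.

**Lower bound.** Let $h$ be a unit eigenvector of $A$ for $a$, and fix $b^2>a$. Let $Z=Z_1u_0+Z_2h$ come from Lemma 2.2(b) with $\eta=2\epsilon$. The set $\mathcal E$ is $\{|\sin\phi|\le s\}$, with $s^2\sim4\epsilon/b^2$.

Contaminate by the law of $RZ$, and let $u_\epsilon$ be a limit point of leading directions as $R\to\infty$. Let $t$ be the sine of its angle with $u_0$. We show that $t^2\ge s^2-o(\epsilon)$, and may assume $t\le s$.

Put $u_*=u(\arcsin s)$. Up to a term free of $u$, the function $L_Q(u,\theta_0)$ equals $E\log\{(u^TZ)^2+\sigma_0^2/R^2\}$. Thus (12) and Fatou's lemma give
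$$(1-\epsilon)\{H_F(u_\epsilon)-H_F(u_*)\}+2\epsilon\{E\log|u_\epsilon^TZ|-E\log|u_*^TZ|\}\ge-o(\epsilon).$$
The first term is at most $\frac a2(s^2-t^2)+o(\epsilon)$.

The projection of $u_\epsilon$ on the plane of $u_0,h$ is $r\,u(\phi)$, with $0<r\le1$ and $|\sin\phi|\le t$. By Lemma 2.2(b), the second term is at most
$$\tfrac12\log\frac{1+b^2t^2}{1+b^2s^2}=-\frac{b^2}2(s^2-t^2)+o(\epsilon).$$
So $(b^2-a)(s^2-t^2)\le o(\epsilon)$, as required. Hence $\liminf B_1(\epsilon)^2/\epsilon\ge4/b^2$. Let $b^2$ decrease to $a$. ∎

### A4 Proof of Proposition 3.3

**Upper bound.** Let $U$ have largest principal angle $\vartheta$ with $\operatorname{span}(e_1,\dots,e_k)$. We find a $k$-dimensional subspace $U'$ with $\dim(U\cap U')\ge k-1$ and
$$\Gamma(U)\le\{1-(1-\rho)\sin^2\vartheta\}\,\Gamma(U').\tag{13}$$
By compactness it is enough to treat $\vartheta<\pi/2$. Then $U$ is the graph of a $(p-k)\times k$ matrix $M$ with operator norm $t=\tan\vartheta$. Let $M_0$ be $M$ with the leading term of its singular value decomposition removed, and let $U'$ be the graph of $M_0$.

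Write $\Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2)$ in blocks. Put $N=\Lambda_2^{1/2}M\Lambda_1^{-1/2}$, and define $N_0$ likewise. Then
$$\Gamma(U)=\det\Lambda_1\,\frac{\det(I+N^TN)}{\det(I+M^TM)},\qquad\det(I+M^TM)=(1+t^2)\det(I+M_0^TM_0).$$
Since $N-N_0$ has rank at most one, the singular values satisfy $\sigma_{i+1}(N)\le\sigma_i(N_0)$. Also $\sigma_1(N)^2\le\rho t^2$. Thus $\Gamma(U)/\Gamma(U')\le(1+\rho t^2)/(1+t^2)$, which is (13).

If $U$ maximizes $H_G$, apply Lemma 3.1 to a pencil containing $U$ and $U'$. It gives $(1-\eta)^2\le1-(1-\rho)\sin^2\vartheta$, which is the upper bound in (6).

**Lower bound.** In Appendix A2, take $Z=\pm e_{k+1}$ and let $\mathcal C$ contain all subspaces. For a set $I$ of $k$ indices, let $p_I$ be the square of the corresponding minor of $V$. The Cauchy–Binet formula gives
$$\frac1{\Gamma(U)}=\sum_I\frac{p_I}{\prod_{i\in I}\lambda_i},\qquad\sum_Ip_I=1,\qquad\sum_{I\ni i}p_I=\|V^Te_i\|^2.\tag{14}$$
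With $t=\|V^Te_{k+1}\|^2$ and $b^2=1/\rho-1$, it follows that
$$\Gamma(U)\le\frac{\lambda_1\cdots\lambda_k}{1+b^2t}.$$
Equality is attained for each $t$ by $V=[e_1,\dots,e_{k-1},\sqrt{1-t}\,e_k+\sqrt t\,e_{k+1}]$. A maximizer of $J$ therefore attains equality, and its $t$ maximizes $\eta\log t-\log(1+b^2t)$ on $[0,1]$. This gives $1/(1+b^2t)=\max(1-\eta,\rho)$.

Equality forces $p_I=0$ unless $I=\{1,\dots,k+1\}\setminus\{i\}$, with $i=k+1$ or $\lambda_i=\lambda_k$. So $U$ is a hyperplane of $\operatorname{span}(e_1,\dots,e_{k+1})$, and its unit normal $w$ is supported on these indices $i$. Consequently
$$\Gamma(U)=\lambda_1\cdots\lambda_{k+1}\,w^T\Sigma^{-1}w=\lambda_1\cdots\lambda_k\{1-(1-\rho)\sin^2\vartheta\}.$$
Hence $\sin^2\vartheta=\min\{1,\eta/(1-\rho)\}$, and (10) proves the lower bound in (6).

**Sharpness.** Fix $0<\eta'<\min(\eta,1-\sqrt\rho)$, and place the extremal $Z$ of Appendix A2 in the plane of $e_k,e_{k+1}$. Let $\mathcal C$ consist of the subspaces containing $e_1,\dots,e_{k-1}$.

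On $\mathcal C$, the maximization of $J$ is the problem solved in Appendix A2. Given $\kappa>0$, we can therefore fix $R$ so that every maximizer of $H_{G_R}$ over $\mathcal C$ has
$$\sin^2\vartheta\ge\frac{\eta'(2-\eta')}{1-\rho}-\kappa.\tag{15}$$
By (9), these maximizers do not depend on $\lambda_1,\dots,\lambda_{k-1}$.

Now let $\lambda_{k-1}\to\infty$, and let $V_\lambda$ correspond to an unrestricted maximizer $U_\lambda$. Multiply the first sum in (14) by $\lambda_1\cdots\lambda_{k-1}$. The coefficient of $p_I$ is then $1/\lambda_i$ if $I=\{1,\dots,k-1,i\}$, and tends to infinity otherwise.

Since $h_R$ is bounded above, comparison with a fixed member of $\mathcal C$ shows that this sum stays bounded at $V_\lambda$. Every limit point of the spans of $V_\lambda$ thus lies in $\mathcal C$, and has a basis $[e_1,\dots,e_{k-1},x]$ of orthonormal vectors. By upper semicontinuity of $h_R$, it corresponds to a maximizer over $\mathcal C$.

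The span of $V_\lambda$ contains a unit vector $x_\lambda$ whose first $k-1$ coordinates vanish. Along the subsequence, $x_\lambda\to x$ after a choice of signs. Then $\Sigma^{-1/2}x_\lambda\in U_\lambda$ converges to the fixed vector $\Sigma^{-1/2}x$, whose angle with $\operatorname{span}(e_1,\dots,e_k)$ satisfies (15). So $\liminf\sin^2B_k(\epsilon)$ is at least the right side of (15). Let $\kappa\to0$ and $\eta'\to\min(\eta,1-\sqrt\rho)$. ∎

### A5 Proof of Proposition 3.4

In Appendix A2, take $k=1$, $\eta=2\epsilon$ and $Z=\pm e_3$. For unit $u$, up to a constant,
$$2J(u)=(1-\eta)\log u^T\Sigma u+\eta\log(u^Te_3)^2.$$
Let $(u_1,u_2)$ be a limit point of the sequential directions as $R\to\infty$. By (10), $u_1$ maximizes $J$.

Every unit vector orthogonal to $u_1$ is a limit of unit vectors orthogonal to $\hat u_1$, and $J$ is continuous with values in $[-\infty,\infty)$. So (10) also shows that $u_2$ maximizes $J$ on $u_1^\perp$. It suffices to prove that $e_3\in\operatorname{span}(u_1,u_2)$.

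For fixed $t=(u^Te_3)^2$, the largest value of $u^T\Sigma u$ is $\lambda_1(1-t)+\lambda_3t$, attained only in the plane of $e_1,e_3$. Hence $u_1$ lies in this plane and has $t=\min\{1,\eta\lambda_1/(\lambda_1-\lambda_3)\}$. If $t=1$, we are done.

Otherwise $u_1^T\Sigma u_1=(1-\eta)\lambda_1$. Let $w$ be a unit vector orthogonal to $u_1$ in the same plane. Then $w^Te_3\ne0$ and $w^T\Sigma w=\lambda':=\lambda_3+\eta\lambda_1$.

For unit $u\perp u_1$ with $y=(u^Tw)^2$, we have, up to a constant,
$$2J(u)\le(1-\eta)\log\{\lambda_2(1-y)+\lambda'y\}+\eta\log y,$$
with equality at $u=w$. The right side is strictly concave in $y$. Its derivative at $y=1$ is $1-(1-\eta)\lambda_2/\lambda'$, which is nonnegative by the assumption on $\epsilon$. Hence $u_2=\pm w$. ∎

### A6 Proof of Proposition 4.1

We use the notation $L_G$ of Appendix A3. Let $F_n$ and $Q$ be the empirical laws of the sample and of the added points, and put
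$$G_n=(1-\epsilon)F_n+\epsilon Q,\qquad G=(1-\epsilon)F+\epsilon Q.$$
Let $W$ be the orthogonal complement of $\hat u_1,\dots,\hat u_{j-1}$. Let $\lambda\ge\lambda_j$ be the maximum of $u^T\Sigma u$ over its unit vectors. We may assume $\dim W\ge2$.

We work on the sphere of radius $\lambda^{-1/2}$ in $W$, where $s(u)=(u^T\Sigma u)^{1/2}\le1$. On this sphere, $h_G(u)=\inf_\theta L_G(u,\theta)$ differs from $H_G(u)$ by a constant, and $\hat u=\lambda^{-1/2}\hat u_j$ maximizes $h_{G_n}$.

**Localizing the fitted parameters.** Let $Y$ be the standardized marginal of $F$. For real $x$, the density bound gives $E\log^-|x+Y|\le2M$. Also
$$\log^+|x+Y|\ge\log^+|x|-\log^+|Y|-\log2.$$
Since $EY^2=1$, there is a constant $C_1=C_1(M)\ge0$ such that
$$E\log(\alpha+\beta Y)^2\ge\log(\alpha^2+\beta^2)-C_1\qquad(\alpha,\beta\in\mathbb R).$$

The function $e^{\ell(y;\theta)}$ is a quadratic form in $(1,y)$, with determinant one and trace $(1+\mu^2+\sigma^2)/\sigma$. Write its eigenvalues as $e^{\pm t(\theta)}$ with $t(\theta)\ge0$. The sublevel sets of $t$ are compact. We have
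$$\ell(y;\theta)\ge\ell(y;i)-t(\theta),\qquad\ell(y;\theta)\ge t(\theta)+\log(\alpha+\beta y)^2,$$
where $(\alpha,\beta)$ is a leading unit eigenvector. Use the first inequality for $Q$ and the second for $F$. This gives
$$L_G(u,\theta)\ge(1-2\epsilon)t(\theta)+2\log s(u)-C_1+\epsilon L_Q(u,i).\tag{16}$$
On the other hand, Jensen's inequality gives $L_G(u,i)\le\log2+\epsilon L_Q(u,i)$.

Fix $0<s_0\le\min(1/2,1-2\epsilon_0)$, to be specified below in terms of $M$ and $\epsilon_0$. By (16), we can choose $t_0=t_0(M,\epsilon_0,s_0)$ so that $K=\{t\le t_0\}$ contains $is_0$ and
$$L_G(u,\theta)\ge L_G(u,i)+1\quad\text{whenever }t(\theta)\ge t_0\text{ and }s(u)\ge s_0.$$

**Sampling error.** Define
$$\delta_n=\sup\{|L_{F_n}(u,\theta)-L_F(u,\theta)|:\ \|u\|\le\lambda_j^{-1/2},\ \theta\in K\},\qquad\Delta_j=32\delta_n.$$
The function $x\mapsto\log(1+x^2)$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\varepsilon_l$,
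$$E\delta_n\le4E\sup_{u,\theta}\Big|\frac1n\sum_{l=1}^n\varepsilon_l\frac{u^Tx_l-\mu}{\sigma}\Big|\le C_K\,\frac{(\operatorname{tr}\Sigma/\lambda_j)^{1/2}+1}{\sqrt n}.$$
Since $\operatorname{tr}\Sigma\ge\lambda_j$, this is the required bound on $E\Delta_j$.

The remaining assertion is trivial if $\delta_n>1/3$, so assume $\delta_n\le1/3$. When $s(u)\ge s_0$, both $L_G(u,\cdot)$ and $L_{G_n}(u,\cdot)$ attain their minima over $K$ at interior points. These are global minima by Lemma 2.1. Hence
$$|h_{G_n}(u)-h_G(u)|\le\delta_n\quad\text{whenever }s(u)\ge s_0.\tag{17}$$

**Excluding directions of small variance.** Take a great circle $u(\phi)$ through $\hat u$, parametrized by angle, with $s(u(0))=1$. Since $u(0)$ is an eigenvector of $\Sigma$ compressed to $W$, we have $s(u(\phi))\ge|\cos\phi|$.

By (3), this circle contains a point $u'$ with $s(u')\ge1/2$ and $L_Q(u',i)\ge L_Q(\hat u,i)-2C_{1/2}$. Then (16) and (17) give
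$$h_{G_n}(\hat u)\ge h_{G_n}(u')\ge\epsilon L_Q(\hat u,i)-C_2,$$
where $C_2$ depends only on $M$. If $s(\hat u)<s_0$, Jensen's inequality gives
$$h_{G_n}(\hat u)\le L_{G_n}(\hat u,is_0)\le(1-2\epsilon)\log s_0+2+\epsilon L_Q(\hat u,i).$$
Choose $s_0$ so that $(1-2\epsilon_0)\log s_0<-C_2-2$. The two bounds are then incompatible, so $s(\hat u)\ge s_0$.

**Applying Lemma 3.1.** By (17), $h_G(\hat u)\ge h_G(u)-2\delta_n$ for all points of the circle with $s(u)\ge1-2\epsilon$. Lemma 3.1 holds for every $Q$, including one that depends on the sample. It yields
$$\frac{\hat u_j^T\Sigma\hat u_j}{\lambda_j}\ge s(\hat u)^2\ge(1-2\epsilon)^2-8\delta_n-\sqrt{32\epsilon\delta_n}.\qquad∎$$

## References

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 335–361.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

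Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: the projection-pursuit approach revisited. *J. Multivariate Anal.* 95, 206–226.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Statist. Surveys* 9, 32–105.

Fayomi, A., Pantazis, Y., Tsagris, M. and Wood, A. T. A. (2022). Cauchy robust principal component analysis with applications to high-dimensional data sets. arXiv:2211.03181.

Han, S., Kim, K. and Jung, S. (2025). Subspace recovery in Winsorized PCA: insights into accuracy and robustness. arXiv:2502.16391.

Hough, J. B., Krishnapur, M., Peres, Y. and Virág, B. (2006). Determinantal processes and independence. *Probab. Surveys* 3, 206–229.

Jambulapati, A., Kumar, S., Li, J., Pandey, S., Pensia, A. and Tian, K. (2024). Black-box $k$-to-1-PCA reductions: theory and applications. arXiv:2403.03905.

Jambulapati, A., Li, J. and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *Adv. Neural Inf. Process. Syst.* 33.

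Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 2102–2119.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. *J. Amer. Statist. Assoc.* 80, 759–766.

Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1, 71–91.

Minasyan, A. and Zhivotovskiy, N. (2023). Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024.

Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

Sayde, M., Khater, C., Fahs, J. and Abou-Faycal, I. (2026). Heavy-tailed principal component analysis. arXiv:2603.11308.

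Zamar, R. H. (1992). Bias robust estimation in orthogonal regression. *Ann. Statist.* 20, 1875–1888.
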